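# A Self-Stabilizing Online Algorithm for Competing with Dynamic Comparators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dynamic regret is commonly bounded through the path length $P_T$ of the comparators, the temporal variability $V_T$ of the losses, and the error $D_T$ of gradient predictions. With one gradient per round, Zhang, Zhao and Zhou [2020] obtain $O(\sqrt{E}+\min\{\sqrt{EP_T},(ETV_T)^{1/3}\})$ for $E=1+D_T$. However, $D_T$ is measured along the learner's own trajectory and can be linear in $T$ even when the loss never changes. Under the same assumptions, and at the same order of cost, we prove this bound for $E=\min\{1+D_T,S_T\}$, where $S_T$ is determined by the losses alone. For smooth losses $S_T=O(1+V_T)$, so the regret is $O(\min\{\sqrt{(1+V_T)(1+P_T)},\,T^{1/3}(1+V_T)^{2/3}\})$. This removes the additive $P_T$ left by gradient-variation methods and improves the $\sqrt{T(1+V_T)}$ rate. The algorithm needs no knowledge of $D_T$, $V_T$, $P_T$ or the smoothness. A lower bound for randomized learners shows that, in high dimension, it is minimax optimal up to a constant for every Hölder exponent and all budgets $D_T,V_T,P_T\in[1,T]$.

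## 1 INTRODUCTION

In online convex optimization, a learner picks a point $x_t$ of a convex set $\mathcal X\subset\mathbb R^d$ in each round $t=1,\dots,T$ and pays $f_t(x_t)$ for a convex loss $f_t$. We study one-gradient feedback, where the learner then observes only $g_t=\nabla f_t(x_t)$. In a changing environment its performance is measured by the *dynamic regret* against comparators $u_1,\dots,u_T\in\mathcal X$ [Zinkevich, 2003],

$$\mathbf{Reg}_T(u)=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u_t).$$

Its largest value, denoted $\mathbf{Reg}^d_T$, is attained at the minimizers $x_t^*\in\arg\min_{\mathcal X}f_t$.

Three quantities describe how hard an instance is. The *path length* and the *temporal variability* are

$$P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|,\qquad V_T=\sum_{t=2}^T v_t,\quad v_t=\sup_{x\in\mathcal X}|f_t(x)-f_{t-1}(x)|.$$

The path length of the minimizers is written $C_T$. If a prediction $M_t$ of the gradient is available before round $t$, its cumulative error is

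$$D_T=\sum_{t=1}^T\|g_t-M_t\|_*^2 .$$

Jadbabaie et al. [2015] first adapted to all three quantities at once. Zhang, Zhao and Zhou [2020] did so efficiently with an online ensemble. Up to a doubly logarithmic factor, their main theorem states

$$\mathbf{Reg}^d_T=O\Big(\sqrt{1+D_T}+\min\big\{\sqrt{(1+D_T)C_T},\ ((1+D_T)TV_T)^{1/3}\big\}\Big),\tag{1}$$

and they note that their analysis covers arbitrary comparators.

The bound (1) says nothing about the size of $D_T$. Even for the natural prediction $M_t=g_{t-1}$, the error depends on how much the learner moves, and a learner that hedges against fast comparators may move a great deal. Can the learner make its own gradients predictable without giving up any part of (1)?

We show that it can. Theorem 1 proves, for every comparator sequence,

$$\mathbf{Reg}_T(u)=O\Big(\sqrt{E_T}+\min\big\{\sqrt{E_TP_T},\ (E_TTV_T)^{1/3}\big\}\Big),\qquad E_T\asymp\min\{1+D_T,\ S_T\}.\tag{2}$$

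The quantity $S_T$ is defined for all convex losses and does not involve the learner or the predictions. If the gradients are $\nu$-Hölder and $1\le V_T\le T$, then

$$S_T=O\Big(T^{\frac{1-\nu}{1+\nu}}V_T^{\frac{2\nu}{1+\nu}}\Big).$$

For example, take smooth losses with $V_T=\Theta(1)$ and uninformative predictions. Then (1) gives $T^{2/3}$, earlier variation-budget bounds for smooth losses give $T^{1/2}$, and (2) gives $T^{1/3}$. Theorem 2 shows that (2) is optimal jointly in $\nu$, $T$, $D_T$, $V_T$ and $P_T$.

The new component is a stabilizer that moves only part of the way from the last decision to the ensemble's proposal. Its inertia is set by a betting rule. The rule adds no more regret than the ensemble already has, and it can lose a bet only when the environment spends a constant amount of variability.

## 2 RELATED WORK

### 2.1 STATIC REGRET

Online gradient descent has $O(\sqrt T)$ regret against a fixed comparator [Zinkevich, 2003]. Optimistic mirror descent (OMD) improves this to $O(\sqrt{1+D_T})$ [Rakhlin and Sridharan, 2013]. For smooth losses, Chiang et al. [2012] obtain a bound in the gradient variation

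$$V_T^\nabla=\sum_{t\ge2}\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|_*^2,$$

and Zhao et al. [2025] extend it to Hölder smoothness. Cutkosky [2019] shows that querying gradients at averaged iterates makes them predictable, and uses this to accelerate offline optimization.

### 2.2 DYNAMIC REGRET

**Path-length Bound.** Zhang et al. [2018] establish the minimax rate $\sqrt{T(1+P_T)}$. For smooth losses, Zhao et al. [2024] prove $O(\sqrt{(1+P_T+V_T^\nabla)(1+P_T)})$ with one gradient per round. Yu and Zhao [2026] recover that rate by a black-box reduction that penalizes movement. Both bounds are at least linear in $P_T$, however slowly the losses change.

**Temporal Variability Bound.** Besbes et al. [2015] prove the rate $T^{2/3}V_T^{1/3}$ for noisy gradients. For smooth losses, Wan et al. [2023] obtain $O(\sqrt{T(1+V_T)})$, and $O(T^{1/3}(1+V_T)^{2/3})$ when both the losses and the domain are strongly convex. A learner that can minimize each past loss exactly achieves $O(1+V_T)$ [Campolongo and Orabona, 2021], but one gradient per round does not allow this.

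Acceleration for drifting objectives is studied by Madden et al. [2020] under strong convexity and by Kamijima et al. [2026] without it. The latter assume gradual change and bound the optimality gap in each round. We claim no priority for the observation that acceleration helps under slow drift. Our subject is regret against arbitrary comparators when the smoothness and the variability are unknown and changes may be abrupt.

**Adaptive Bound.** Our starting point is the bound (1) of Jadbabaie et al. [2015] and Zhang et al. [2020]. Table 1 summarizes the comparison.

*Table 1: Orders of dynamic regret for budgets in $[1,T]$, with $\Phi(E)=\min\{\sqrt{EP_T},(ETV_T)^{1/3}\}$.*

| losses | regret bound | reference |
|---|---|---|
| convex | $\Phi(D_T)$ | Jadbabaie et al. [2015], Zhang et al. [2020] |
| convex | $\Phi(\min\{D_T,S_T\})$ | this paper |
| smooth | $\sqrt{TV_T}$ | Wan et al. [2023] |
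| smooth | $\sqrt{V_TP_T}+P_T$ | implied by Zhao et al. [2024], Yu and Zhao [2026] |
| smooth | $\min\{\sqrt{V_TP_T},\,T^{1/3}V_T^{2/3}\}$ | this paper, optimal |
| $\nu$-Hölder gradients | $\Phi\big(\min\{D_T,\,T^{\frac{1-\nu}{1+\nu}}V_T^{\frac{2\nu}{1+\nu}}\}\big)$ | this paper, optimal |

## 3 THE PROPOSED ALGORITHM

We keep the assumptions of Zhang et al. [2020]. The set $\mathcal X$ is compact and convex. The symbol $\nabla f_t(x)$ denotes a fixed choice of subgradient, with $\|\nabla f_t(x)\|_*\le G$ on $\mathcal X$, and $\|M_t\|_*\le G$. A regularizer $\mathcal R$ is 1-strongly convex with respect to $\|\cdot\|$, and its Bregman divergence satisfies

$$\mathcal D_{\mathcal R}(x,y)\le R^2,\qquad \mathcal D_{\mathcal R}(x,z)-\mathcal D_{\mathcal R}(y,z)\le\gamma\|x-y\|\qquad(x,y,z\in\mathcal X).$$

Hence the diameter $B$ of $\mathcal X$ is at most $\sqrt2R$.

Two conventions lose no generality. First, $\mathcal X$ has nonempty interior, since otherwise we work in its affine hull. Second, $f_t$ is convex on $\mathbb R^d$, since a loss given on $\mathcal X$ extends as the supremum of its tangent planes.

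There are two problems to solve:

- how to benefit from the better of the predictions $M_t$ and $g_{t-1}$;
- how to make $g_{t-1}$ a good prediction while still following fast comparators.

### 3.1 AN ENSEMBLE WITH TWO PREDICTIONS

This part is standard. It is the ensemble of Zhang et al. [2020] with a nonuniform prior, as in Zhang et al. [2018], and a rule for choosing the prediction.

**Epochs.** Time is divided into epochs. Each has a budget $b$, which starts at $4G$ and doubles from one epoch to the next. Within an epoch we keep two accounts, one for $M_t$ and one for $g_{t-1}$, both initially zero. We set $g_0=0$.

In round $t$, the prediction $m_t\in\{M_t,g_{t-1}\}$ is the one whose account is smaller, with ties broken arbitrarily. That account is then charged $\delta_t^2$, where $\delta_t=\|g_t-m_t\|_*\le2G$. The epoch is *completed* once the sum of the accounts exceeds $b^2/2$. The two accounts never differ by more than $4G^2$, so every epoch $J$ satisfies

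$$\sum_{t\in J}\delta_t^2\le b^2,\qquad \sum_{t\in J}\delta_t^2\le2\min\{D_T,Q_J\}+4G^2,\qquad Q_J:=\sum_{t\in J}\|g_t-g_{t-1}\|_*^2.\tag{3}$$

**Base and master algorithms.** Let $N=1+\lfloor\frac12\log_2(1+\gamma BT/R^2)\rfloor$. In each epoch, base algorithm $i\in[N]$ starts anywhere in $\mathcal X$ and runs OMD with step size $\eta_i=2^iR/b$:

$$y_t^i=\arg\min_{y\in\mathcal X}\ \eta_i\langle m_t,y\rangle+\mathcal D_{\mathcal R}(y,\hat y_t^i),\qquad \hat y_{t+1}^i=\arg\min_{y\in\mathcal X}\ \eta_i\langle g_t,y\rangle+\mathcal D_{\mathcal R}(y,\hat y_t^i).$$

With $\rho=1/(Bb)$, the master proposes

$$y_t=\sum_{i=1}^Nw_t^iy_t^i,\qquad w_t^i\propto2^{-i}\exp\Big(-\rho\sum_{s\in J,\,s<t}\langle g_s,y_s^i\rangle-\rho\langle m_t,y_t^i\rangle\Big).\tag{4}$$

**Lemma 1.** *For every epoch $J$ with budget $b$ and every comparator sequence,*

$$\sum_{t\in J}\langle g_t,y_t-u_t\rangle\le4b\sqrt{R^2+\gamma P_T}.$$

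### 3.2 STABILIZING THE DECISIONS

We play a point between $x_{t-1}$ and the proposal $y_t$. Define

$$a_t=\langle g_t,x_{t-1}-x_t\rangle,\qquad \beta_t=f_t(x_{t-1})-f_t(x_t)-a_t\ \ge0.$$

The Bregman gap $\beta_t$ controls the change in gradient caused by the learner's own move, so we want $\sum_t\beta_t$ to be small. We cannot observe $\beta_t$, but we can observe $a_t$, and the sum of $a_t+\beta_t$ telescopes up to $O(1+V_T)$. It is therefore enough to keep $\sum_ta_t$ from becoming very negative. We do this in two steps.

**Learning whether to move.** Optimistic gradient descent on $[0,1]$ chooses a coefficient $p_t$. With $\Pi$ denoting clipping to $[0,1]$,

$$p_t=\Pi\big(\hat p_t-\rho\langle m_t,y_t-x_{t-1}\rangle\big),\qquad \hat p_{t+1}=\Pi\big(\hat p_t-\rho\langle g_t,y_t-x_{t-1}\rangle\big).\tag{5}$$

The point $z_t=x_{t-1}+p_t(y_t-x_{t-1})$ competes both with following the proposal and with staying put.

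**Betting on inertia.** The decision is $x_t=(z_t+\lambda x_{t-1})/(1+\lambda)$ for an inertia $\lambda>0$. Consequently,

$$\langle g_t,x_t-z_t\rangle=\lambda a_t,\qquad \langle g_t,z_t-x_{t-1}\rangle=-(1+\lambda)a_t.\tag{6}$$

By the first identity, choosing $\lambda$ amounts to betting that $a_t$ is negative. We keep $\lambda$ proportional to the bettor's wealth, so the total cost is at most the initial wealth. A bet is settled only when the running sum of the $a_t$ leaves $(-2GB,2GB)$. A fixed loss can raise this sum by at most $GB$, so every lost bet certifies a change in the losses.

> **Algorithm 1: Self-stabilizing ensemble**
>
> Choose $x_0\in\mathcal X$, set $b=4G$ and start an epoch. At the start of every epoch, reset the accounts and the ensemble, and set $\hat p=0$, $\lambda=b/G$, $A=0$.
>
> For $t=1,\dots,T$:
> 1. Receive $M_t$, select $m_t$, and compute $y_t$ by (4) and $p_t$ by (5).
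> 2. Play $x_t=x_{t-1}+\frac{p_t}{1+\lambda}(y_t-x_{t-1})$ and observe $g_t=\nabla f_t(x_t)$.
> 3. Update the selected account, the ensemble and $\hat p$. Set $A\leftarrow A+a_t$.
> 4. If $|A|\ge2GB$, set $\lambda\leftarrow\lambda\big(1-\frac{A}{6GB}\big)$ and then $A\leftarrow0$.
> 5. If the epoch is completed, double $b$ and start a new epoch.

The next lemma is the core of the analysis. It does not use smoothness.

**Lemma 2.** *For arbitrary proposals $y_t\in\mathcal X$, every epoch $J$ with budget $b$ satisfies*

$$\sum_{t\in J}\langle g_t,x_t-y_t\rangle\le7Bb\qquad\text{and}\qquad\sum_{t\in J}\beta_t\le3GB+16V_T.$$

### 3.3 FULLY ADAPTIVE BOUND

To pass from Bregman gaps to gradients, we measure how far each loss is from being $L$-smooth, in the spirit of Devolder et al. [2014] and Nesterov [2015]:

$$\varepsilon_t(L)=\sup_{x\in\mathcal X,\ y\in\mathbb R^d}\Big\{f_t(y)-f_t(x)-\langle\nabla f_t(x),y-x\rangle-\frac L2\|y-x\|^2\Big\}\in[0,\infty].$$

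Let $W$ be the largest number such that every vector of norm at most $W$ is a difference of two points of $\mathcal X$. Put $\kappa=B/W\ge1$. Every ball of the norm $\|\cdot\|$ has $\kappa=1$.

**Lemma 3.** *Let $L\ge G/B$, write $\varepsilon_t=\varepsilon_t(L)$, and let $x,x'\in\mathcal X$. Then*

$$\|\nabla f_t(x)-\nabla f_t(x')\|_*^2\le2L\big(f_t(x')-f_t(x)-\langle\nabla f_t(x),x'-x\rangle+\varepsilon_t\big),\tag{7}$$

*and, for $t\ge2$,*

$$\|\nabla f_t(x)-\nabla f_{t-1}(x)\|_*\le4\sqrt{\kappa Lv_t}+\sqrt{2L\varepsilon_t}+\sqrt{2L\varepsilon_{t-1}}.\tag{8}$$

Now define

$$S_T=\inf_{L\ge G/B}\ L\Big(GB+\kappa V_T+\sum_{t=1}^T\varepsilon_t(L)\Big),\qquad E_T=\min\{G^2+D_T,\ S_T\}.$$

**Theorem 1.** *For every comparator sequence, Algorithm 1 satisfies*

$$\mathbf{Reg}_T(u)\le\sum_{t=1}^T\langle g_t,x_t-u_t\rangle\le1600\sqrt{E_T(R^2+\gamma P_T)},\tag{9}$$

$$\mathbf{Reg}_T(u)\le\mathbf{Reg}^d_T\le1600R\sqrt{E_T}+\big(1600\sqrt{\gamma B}+2\big)(E_TTV_T)^{1/3}.\tag{10}$$

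*Inequality (9) also holds with $G^2+Q_{[1,T]}$ in place of $E_T$.*

We prove Theorem 1 in Appendix A and the lemmas in Appendix B. Since $E_T\le G^2+D_T$, the theorem contains (1).

Call $f$ *$(H,\nu)$-smooth*, for $\nu\in[0,1]$, if $\|\nabla f(x)-\nabla f(y)\|_*\le H\|x-y\|^\nu$ on $\mathbb R^d$. "Smooth" alone means $\nu=1$. From here on, $O(\cdot)$ hides only $G,B,R,\gamma,\kappa$ and $H$.

**Corollary 1.** *If the losses are $(H,\nu)$-smooth, then without knowing $H$ or $\nu$, Algorithm 1 satisfies (2) with*

$$E_T=O\Big(\min\Big\{1+D_T,\ T^{\frac{1-\nu}{1+\nu}}(1+V_T)^{\frac{2\nu}{1+\nu}}\Big\}\Big).$$

*In particular, for any predictions, $\mathbf{Reg}^d_T=O\big(T^{\frac{2}{3+3\nu}}(1+V_T)^{\frac{1+3\nu}{3+3\nu}}\big)$.*

*Proof.* The linearization error at distance $r$ is at most $Hr^{1+\nu}\le Hr_0^{\nu-1}r^2+Hr_0^{1+\nu}$, for any $r_0>0$. Take $r_0=((1+V_T)/T)^{1/(1+\nu)}$ and $L=\max\{G/B,2Hr_0^{\nu-1}\}$. Then $\sum_t\varepsilon_t(L)\le H(1+V_T)$. If $r_0\le1$, this gives $S_T=O(r_0^{\nu-1}(1+V_T))$, which is the stated order. If $r_0>1$, use $E_T=O(T)$. The last claim follows from (10), since $E_T=O(T)$ implies $\sqrt{E_T}=O((E_TT)^{1/3})$. ∎

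**Remark 1.** The gain extends to nonsmooth losses. A convex $\omega$-Lipschitz function has $\varepsilon(L)\le2\omega^2/L$. So $S_T=O(1+V_T+\omega^2T)$ for smooth losses with an $\omega$-Lipschitz convex penalty. Likewise, $S_T=O(1+V_T+k)$ if $k$ of the losses are $G$-Lipschitz and the rest are smooth.

### 3.4 COMPARISON WITH PRECEDING WORK

Like the method of Zhang et al. [2020], Algorithm 1 uses one gradient and $O(\log T)$ mirror steps per round. The stabilizer adds a constant number of vector operations. Lemma 2 holds for arbitrary proposals, so the stabilizer can also be attached to other optimistic algorithms.

For smooth losses, (8) gives $V_T^\nabla=O(V_T)$. The bound of Zhao et al. [2024] and Yu and Zhao [2026] then becomes $O(\sqrt{(1+V_T)(1+P_T)}+P_T)$. Theorem 1 removes the last term, which is what lowers $T^{1/2}$ to $T^{1/3}$ in (10).

Algorithm 1 also retains their bound in terms of $V_T^\nabla$ for losses that are smooth on $\mathbb R^d$, by an argument of Yan et al. [2024]. Let $Z=\sum_t\langle g_t,x_t-u_t\rangle-\mathbf{Reg}_T(u)\ge0$. By (7), $\sum_t\|g_t-\nabla f_t(u_t)\|_*^2=O(Z)$, so $Q_{[1,T]}=O(1+Z+V_T^\nabla+P_T)$. The last sentence of Theorem 1 now gives

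$$\mathbf{Reg}_T(u)\le O\Big(\sqrt{(1+Z+V_T^\nabla+P_T)(1+P_T)}\Big)-Z\le O\Big(\sqrt{(1+V_T^\nabla+P_T)(1+P_T)}\Big).$$

Those two papers need smoothness only on $\mathcal X$, whereas $\varepsilon_t(L)$ also involves points outside it.

Two ideas in the stabilizer are borrowed. Averaging to make gradients predictable comes from Cutkosky [2019], and keeping a stake proportional to wealth comes from coin betting [Orabona and Pál, 2016]. Our contribution is to bet on the averaging weight and to settle the bets so that losses are charged to $V_T$.

## 4 LOWER BOUND

The next theorem shows that Corollary 1 is optimal for every combination of budgets in $[1,T]$.

**Theorem 2.** *Let $\nu\in[0,1]$ and $D,V,P\in[1,T]$, and put*

$$E=\min\Big\{D,\ T^{\frac{1-\nu}{1+\nu}}V^{\frac{2\nu}{1+\nu}}\Big\}.$$

*Let $\mathcal X$ be the Euclidean unit ball in dimension $d\ge257T^5$, and let $M_t=0$. Consider any randomized learner that observes $f_t(x_t)$ and $\nabla f_t(x_t)$ in round $t$. There are fixed sequences of comparators and of convex, 1-Lipschitz, $(1,\nu)$-smooth losses such that $P_T\le P$, $V_T\le V$, $D_T\le D$ on every run, and*

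$$\mathbb E\,\mathbf{Reg}_T(u)\ge\frac1{46}\min\big\{\sqrt{EP},\ (ETV)^{1/3}\big\}.$$

On the unit ball, the constants in Corollary 1 are absolute, and $\sqrt E$ is at most either term of the minimum. The minimax regret in this setting is therefore

$$\Theta\big(\min\{\sqrt{EP},(ETV)^{1/3}\}\big),$$

and one algorithm attains it for all $\nu,D,V,P$.

The proof, in Appendix C, uses a smoothed maximum [Guzmán and Nemirovski, 2015] with randomly hidden directions [Woodworth and Srebro, 2017]. We add a bonus that moves to a new hidden coordinate in every round. The bonus costs little variability and prevents the gradient from revealing the remaining coordinates.

**Remark 2.** The factor $\kappa$ in $S_T$ cannot be replaced by $o(\kappa)$. Take the cube $[-d^{-1/2},d^{-1/2}]^d$ with the Euclidean norm, so that $\kappa=\sqrt d$. Let $T=d$, and let $f_t$ be the $t$-th coordinate multiplied by an independent random sign. Then $\varepsilon_t=0$ and $V_T\le2\sqrt d$. Every learner has expected regret $\sqrt d\ge\sqrt{\kappa V_T/2}$ against the best fixed point.

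## 5 CONCLUSION

A learner with one gradient per round can control the predictability of its own gradients at only a constant-factor cost in the regret bound. This replaces $D_T$ by $\min\{D_T,S_T\}$ in the fully adaptive bound and gives the minimax rate for every Hölder exponent. Our optimality claim covers high dimension, budgets of at least one, and the path length of a general comparator. We do not claim optimality in fixed dimension, for $V_T\ll1$, or under a budget on the path length $C_T$ of the minimizers.

## A PROOF OF THEOREM 1

**Size of the Budgets.** Fix $L\ge G/B$ with all $\varepsilon_t=\varepsilon_t(L)$ finite. If there is no such $L$, then $S_T=\infty$ and only the bounds through $D_T$ and $Q_{[1,T]}$ below are needed.

For $t\ge2$, insert $\nabla f_t(x_{t-1})$ between $g_t$ and $g_{t-1}$. Apply (7) with $(x,x')=(x_t,x_{t-1})$ and (8) with $x=x_{t-1}$:

$$\|g_t-g_{t-1}\|_*\le\sqrt{2L(\beta_t+\varepsilon_t)}+4\sqrt{\kappa Lv_t}+\sqrt{2L\varepsilon_t}+\sqrt{2L\varepsilon_{t-1}}.$$

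By Cauchy–Schwarz, the square of the right side is at most $8L(\beta_t+8\kappa v_t+2\varepsilon_t+\varepsilon_{t-1})$. Round $1$ contributes at most $G^2\le LGB$. Summing over an epoch $J$ and applying Lemma 2,

$$Q_J\le L\Big(25GB+192\kappa V_T+24\sum_{t=1}^T\varepsilon_t\Big).$$

If $J$ is completed, (3) gives $b^2\le4\min\{D_T,Q_J\}+8G^2$. Hence $b^2\le8(G^2+D_T)$ and, after taking the infimum over $L$, $b^2\le768S_T$. Every completed epoch therefore has $b\le28\sqrt{E_T}$.

Let $b_1,\dots,b_K$ be the budgets of the nonempty epochs. If $K\ge2$, then epoch $K-1$ is completed and $\sum_kb_k\le4b_{K-1}$. If $K=1$, then $b_1=4G\le4\sqrt{E_T}$. In both cases,

$$\sum_{k=1}^Kb_k\le112\sqrt{E_T}.\tag{11}$$

Completed epochs also satisfy $b^2\le8(G^2+Q_{[1,T]})$, so (11) holds with $G^2+Q_{[1,T]}$ in place of $E_T$.

**Path-length Bound.** Lemmas 1 and 2, together with $7B\le10R$, show that each epoch satisfies

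$$\sum_{t\in J}\langle g_t,x_t-u_t\rangle\le14b\sqrt{R^2+\gamma P_T}.$$

Summing with (11) and using convexity proves (9) and its variant.

**Temporal Variability Bound.** We use the blocking argument of Besbes et al. [2015]. For an interval $I=[r,s]$, write $V_I=\sum_{t=r+1}^sv_t$. Given an integer $k\ge1$, split $[1,T]$ into at most $k$ intervals of length at most $\lceil T/k\rceil$. On each interval $I=[r,s]$, set $u'_t=x_r^*$. This sequence has path length at most $B(k-1)$.

For $t\in I$, the functions $f_t$ and $f_r$ differ by at most $V_I$ on $\mathcal X$. So $f_t(x_r^*)-f_t(x_t^*)\le2V_I$, and this difference is zero for $t=r$. The differences sum to at most $2(\lceil T/k\rceil-1)V_T\le2TV_T/k$. Applying (9) to $u'$,

$$\mathbf{Reg}^d_T\le1600R\sqrt{E_T}+1600\sqrt{\gamma BE_T(k-1)}+\frac{2TV_T}{k}.$$

The choice $k=1+\lfloor(TV_T)^{2/3}E_T^{-1/3}\rfloor$ proves (10). ∎

## B PROOFS OF THE LEMMAS

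We first recall the one-step inequality of OMD [Rakhlin and Sridharan, 2013]. Let $y$ and $\hat y^+$ be the mirror steps from $\hat y$ along $m$ and $g$, with step size $\eta$. Their optimality conditions give, for every feasible $u$,

$$\eta\langle g,\hat y^+-u\rangle\le\mathcal D_{\mathcal R}(u,\hat y)-\mathcal D_{\mathcal R}(u,\hat y^+)-\mathcal D_{\mathcal R}(\hat y^+,\hat y),$$

$$\eta\langle m,y-\hat y^+\rangle\le\mathcal D_{\mathcal R}(\hat y^+,\hat y)-\mathcal D_{\mathcal R}(\hat y^+,y).$$

Strong convexity gives $\eta\langle g-m,y-\hat y^+\rangle\le\frac{\eta^2}2\|g-m\|_*^2+\mathcal D_{\mathcal R}(\hat y^+,y)$. Adding the three inequalities,

$$\langle g,y-u\rangle\le\frac\eta2\|g-m\|_*^2+\frac{\mathcal D_{\mathcal R}(u,\hat y)-\mathcal D_{\mathcal R}(u,\hat y^+)}{\eta}.\tag{12}$$

### B.1 PROOF OF LEMMA 1

Let $\phi=\sqrt{1+\gamma P_T/R^2}$. Since $P_T\le BT$, there is $i\in[N]$ with $\phi<2^i\le2\phi$. Sum (12) over $J$ for this base algorithm. The divergence terms total at most $R^2+\gamma P_T$, so (3) gives

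$$\sum_{t\in J}\langle g_t,y_t^i-u_t\rangle\le\frac{\eta_ib^2}2+\frac{R^2\phi^2}{\eta_i}\le2Rb\phi.$$

For the master, put $\Psi_t=\sum_j2^{-j}\exp(-\rho\sum_{s\in J,\,s\le t}\langle g_s,y_s^j\rangle)$, and let $\hat\Psi_t$ be the normalizing constant in (4). Hoeffding's lemma and Jensen's inequality give, respectively,

$$\ln\frac{\Psi_t}{\hat\Psi_t}\le-\rho\langle g_t-m_t,y_t\rangle+\frac{\rho^2B^2\delta_t^2}8,\qquad \ln\frac{\Psi_{t-1}}{\hat\Psi_t}\ge\rho\langle m_t,y_t\rangle.$$

Subtract the second inequality from the first and sum over $J$. The initial value of $\Psi$ is at most $1$, and its final value is at least its $i$-th term. Therefore

$$\sum_{t\in J}\langle g_t,y_t-y_t^i\rangle\le\frac{i\ln2}{\rho}+\frac{\rho B^2b^2}8\le Bb\Big(\phi+\frac18\Big),$$

where we used $i\ln2\le\ln(2\phi)\le\phi$. Since $B\le\sqrt2R$ and $\phi\ge1$, the two bounds sum to at most $4Rb\phi$. ∎

### B.2 PROOF OF LEMMA 2

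**The Coefficient $p_t$.** Apply (12) to (5), with regularizer $p^2/2$ and step size $\rho$. The prediction error in round $t$ is at most $B\delta_t$. On any interval $I\subseteq J$, the regret against a fixed $p\in[0,1]$ is thus at most $\frac1{2\rho}+\frac\rho2B^2b^2=Bb$. Taking $p=1$ and $p=0$,

$$\sum_{t\in I}\langle g_t,z_t-y_t\rangle\le Bb,\qquad\sum_{t\in I}\langle g_t,z_t-x_{t-1}\rangle\le Bb.\tag{13}$$

**The Cost of Inertia.** Step 4 divides $J$ into blocks $I_1,\dots,I_n$. Every block except possibly the last is *settled*, meaning that it ends with an update of $\lambda$. Let $\lambda_j$ be the inertia on $I_j$, and let $A_j=\sum_{t\in I_j}a_t$. Set $\lambda_{j+1}=\lambda_j(1-A_j/(6GB))$ for all $j\le n$, including an unsettled last block.

As long as $\lambda>0$, the decisions lie in $\mathcal X$. Then $|a_t|\le GB$, so $|A_j|\le3GB$ and the next inertia is positive too. By (6),

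$$\sum_{t\in J}\langle g_t,x_t-z_t\rangle=\sum_{j=1}^n\lambda_jA_j=6GB(\lambda_1-\lambda_{n+1})\le6GB\lambda_1=6Bb.$$

Together with (13), this proves the first claim.

**Counting Lost Bets.** For any interval $I=[r,s]$,

$$\sum_{t\in I}(a_t+\beta_t)=f_r(x_{r-1})-f_s(x_s)+\sum_{t=r+1}^s\big(f_t(x_{t-1})-f_{t-1}(x_{t-1})\big)\le GB+2V_I,\tag{14}$$

because $f_r(x_{r-1})-f_r(x_s)\le GB$ and $f_r(x_s)-f_s(x_s)\le V_I$.

Call a settled block *lost* if $A_j\ge2GB$ and *won* if $A_j\le-2GB$. Let $n_{\rm l}$ and $n_{\rm w}$ be the numbers of such blocks. Since $\beta_t\ge0$, (14) shows that a lost block has $V_{I_j}\ge GB/2$. The blocks are disjoint, so

$$GB\,n_{\rm l}\le2V_T.$$

**Counting Won Bets.** A lost block multiplies $\lambda$ by a factor in $[1/2,2/3]$, and a won block by a factor in $[4/3,3/2]$. On a won block, (6) and (13) give

$$2GB\lambda_j\le-(1+\lambda_j)A_j=\sum_{t\in I_j}\langle g_t,z_t-x_{t-1}\rangle\le Bb.$$

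So a block can be won only if $\lambda_j\le\lambda_1/2$. By induction, the inertia after every settled block is at most $\lambda_1$. This implies $(4/3)^{n_{\rm w}}2^{-n_{\rm l}}\le1$, and hence $n_{\rm w}\le3n_{\rm l}$.

An unsettled block has $|A_j|<2GB$. Therefore

$$-\sum_{t\in J}a_t\le3GB\,n_{\rm w}-2GB\,n_{\rm l}+2GB\le7GB\,n_{\rm l}+2GB\le14V_T+2GB.$$

Adding (14) with $I=J$ proves the second claim. ∎

### B.3 PROOF OF LEMMA 3

For any $w\in\mathbb R^d$, convexity and the definition of $\varepsilon_t$ give

$$f_t(x)+\langle\nabla f_t(x),x'+w-x\rangle\le f_t(x'+w)\le f_t(x')+\langle\nabla f_t(x'),w\rangle+\frac L2\|w\|^2+\varepsilon_t.$$

Rearranging and maximizing over $w$ proves (7).

Let $\Delta=\|\nabla f_t(x)-\nabla f_t(x')\|_*$. Adding (7) to its copy with $x$ and $x'$ exchanged gives $\Delta^2\le L\Delta\|x-x'\|+2L\varepsilon_t$. Hence

$$\|\nabla f_t(x)-\nabla f_t(x')\|_*\le L\|x-x'\|+\sqrt{2L\varepsilon_t}.\tag{15}$$

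Let $\zeta$ be the left side of (8). If $v_t>LBW$, then $\sqrt{\kappa Lv_t}>LB\ge G$, and (8) follows from $\zeta\le2G$. Otherwise, choose $y,y'\in\mathcal X$ with

$$\|y-y'\|=W,\qquad\langle\nabla f_t(x)-\nabla f_{t-1}(x),y-y'\rangle=W\zeta.$$

For $s\in(0,1]$, the points $q=x+s(y-x)$ and $q'=x+s(y'-x)$ lie in $\mathcal X$ within distance $sB$ of $x$. Convexity and (15) give

$$\begin{aligned}2v_t&\ge\big(f_t(q)-f_t(q')\big)-\big(f_{t-1}(q)-f_{t-1}(q')\big)\\&\ge\langle\nabla f_t(q')-\nabla f_{t-1}(q),\,q-q'\rangle\\&\ge sW\Big(\zeta-2LsB-\sqrt{2L\varepsilon_t}-\sqrt{2L\varepsilon_{t-1}}\Big).\end{aligned}$$

Divide by $sW$ and take $s=\sqrt{v_t/(LBW)}$, or let $s\to0$ if $v_t=0$. This proves (8). ∎

## C PROOF OF THEOREM 2

**Parameters.** Set

$$\theta=\sqrt{E/T},\qquad\xi=\min\Big\{1,\frac V{T\theta}\Big\},\qquad\mu=\frac\xi4,\qquad n=\big\lceil\max\{T/P,\ \xi^{-2/3}\}\big\rceil,\qquad h=\frac1{2\sqrt n}.$$

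The definition of $E$ gives $\theta\le(V/T)^{\nu/(1+\nu)}\le1$. Therefore $\xi\ge(V/T)^{1/(1+\nu)}\ge1/T$. It follows that $\theta\le\xi^\nu$ and $n\le T$.

We use the Moreau envelope

$$F(y)=\min_z\Big\{\|z\|_\infty+\frac1{2\mu}\|y-z\|_2^2\Big\}.$$

It is convex and has a $1/\mu$-Lipschitz gradient. If $z^*$ is the minimizer, then $\nabla F(y)=(y-z^*)/\mu$ is a subgradient of $\|\cdot\|_\infty$ at $z^*$. Hence $\|\nabla F\|_2\le\|\nabla F\|_1\le1$ and $\|y-z^*\|_2\le\mu$. Writing $\mathbf e_i$ for the coordinate vectors, we also have

$$F(y)\ge\max\{0,\ \|y\|_\infty-\mu/2\},\qquad F(-\xi\mathbf e_i)\le\xi-\mu/2.\tag{16}$$

The first bound uses $\|z\|_\infty\ge\|y\|_\infty-\|y-z\|_2$. The second takes $z=-(\xi-\mu)\mathbf e_i$.

**The Instance.** Split time into blocks of length $n$, the last possibly shorter. For each block, independently draw a uniformly random injection $\sigma:[n]\to[d]$. In the $k$-th round $t$ of the block, set

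$$u_t=h\sum_{j=1}^n\mathbf e_{\sigma(j)},\qquad c_t=u_t+\xi\mathbf e_{\sigma(k)},\qquad f_t(x)=\frac\theta4F(x-c_t).$$

Every draw meets the constraints:

- The gradients have norm at most $\theta/4$. So the losses are 1-Lipschitz and $D_T\le T\theta^2\le D$.
- We have $\|\nabla f_t(x)-\nabla f_t(y)\|_2\le\theta\min\{1,\|x-y\|_2/\xi\}\le\|x-y\|_2^\nu$.
- The comparator has norm $1/2$ and changes at most $T/n\le P$ times. So $P_T\le P$.
- In $\|\cdot\|_\infty$, the center $c_t$ moves by at most $\xi$ per round within a block and by at most $\xi+h$ between blocks. Since $h/n\le\xi$, we get $V_T\le\frac\theta4(T\xi+Th/n)\le T\theta\xi\le V$.

**Good Rounds.** Let $\tau=\min\{\mu,h/2\}\ge1/(4T)$. Call the $k$-th round $t$ of a block *good* if $|x_{t,\sigma(j)}|\le\tau$ for all $j\ge k$. In a good round, (16) gives

$$f_t(x_t)-f_t(u_t)\ge\frac\theta4(h-\tau)\ge\frac{\theta h}8.$$

In any round, this difference is at least $-\theta/4$.

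Let $c'_t$ be $c_t$ with the coordinates $\sigma(j)$, $j>k$, set to zero. We claim that in a good round the feedback is unchanged if $c_t$ is replaced by $c'_t$. Suppose $\|z-x_t\|_2\le\mu$. Then $|z_{\sigma(j)}|\le\xi/2$ for all $j\ge k$. In both $z-c_t$ and $z-c'_t$, coordinate $\sigma(k)$ has magnitude at least $h+\xi/2$, while each coordinate $\sigma(j)$ with $j>k$ has magnitude at most $h+\xi/2$. The two vectors agree outside the latter coordinates, so $\|z-c_t\|_\infty=\|z-c'_t\|_\infty$.

For either center $c$, the minimizer of $\|z-c\|_\infty+\|x_t-z\|_2^2/(2\mu)$ lies within distance $\mu$ of $x_t$. The two minimizers therefore coincide, and so do the values and gradients at $x_t$. This proves the claim.

**Probability of a Good Block.** Fix a block, and condition on the learner's randomness and on the earlier blocks. Consider an auxiliary run in which every round of the block is answered using $c'_t$. Its $k$-th query depends only on $\sigma(1),\dots,\sigma(k-1)$. That query lies in the unit ball, so at most $\tau^{-2}\le16T^2$ of its coordinates exceed $\tau$ in magnitude.

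Given $\sigma(1),\dots,\sigma(k-1)$, each $\sigma(j)$ with $j\ge k$ is uniform on at least $d-T$ coordinates. By a union bound over $k$ and $j$, the auxiliary run has a round that is not good with probability at most

$$\frac{16T^2n^2}{d-T}\le\frac1{16T}\le\min\Big\{\frac1{16},\frac h8\Big\}.$$

Outside this event, the claim and induction on $k$ show that the true run equals the auxiliary run. All rounds of the block are then good.

**The Regret.** Each round has expected regret at least $\frac{15}{16}\cdot\frac{\theta h}8-\frac h8\cdot\frac\theta4\ge\frac{\theta h}{16}$. Using $n\le2\max\{T/P,\xi^{-2/3}\}$,

$$\mathbb E\,\mathbf{Reg}_T(u)\ge\frac{\sqrt{ET}}{32\sqrt n}\ge\frac1{46}\min\big\{\sqrt{EP},\ \sqrt{ET}\,\xi^{1/3}\big\}.$$

If $\xi=1$, this minimum is $\sqrt{EP}$. Otherwise $\xi=V/\sqrt{ET}$, and its second term equals $(ETV)^{1/3}$. The claimed bound thus holds on average over the injections, and hence for some fixed choice of them. ∎
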